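\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb F_p}
\newcommand{\Z}{\mathbb Z}
\newcommand{\RR}{\mathscr R}
\newcommand{\CC}{\mathscr C}
\newcommand{\row}{\textsc{Row}}
\newcommand{\col}{\textsc{Col}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\nr}{\#_{\mathrm r}}
\newcommand{\nc}{\#_{\mathrm c}}
\newcommand{\Prob}{\mathbb P}

\begin{document}

\title{U-match factorization under small noise: three-dimensional images with dense representatives, quadratic storage, and cubic elimination cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
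Persistent homology is usually computed by sparse Gaussian elimination. On a complex with $n$ cells this may take order $n^3$ operations and order $n^2$ memory, yet the cost observed on images is far smaller. A natural explanation is that bad inputs are fragile, so that a little noise destroys them.

We show that this explanation fails in dimension three. For each prime $p$ we construct images with $n$ voxels and gray levels $0,\dots,4$ that have the following property. Add i.i.d.\ noise to the voxels, either with an atomless law on $(-\frac12,\frac12)$, or centered Gaussian with standard deviation $0<\sigma\le 1/(4\sqrt{\ln n})$. Then, with probability tending to one, the degree-one barcode over $\F$ has $\Omega(n)$ long bars for which \emph{every} cycle representative and \emph{every} cocycle representative uses $\Omega(n)$ cells. Every U-match decomposition of the boundary matrix therefore has $\Omega(n^2)$ nonzero entries, even in its compressed pivot-block format.

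As an application, we show that the standard algorithm and the cohomology algorithm perform $\Theta(n^3)$ operations on these inputs, with or without clearing and compression. For these noise models, their smoothed complexity on three-dimensional images thus has the same order as their worst-case complexity on arbitrary complexes. The proof encodes a random band matrix by linking numbers, and studies its kernel with methods from the random-field Ising model.

\medskip
\noindent\textbf{Key words} persistent homology, matrix reduction, smoothed analysis, cubical complexes, random band matrices
\end{abstract}

\section{Introduction}

Persistent homology summarizes an image by a barcode. To learn where a bar comes from, one needs a cycle or cocycle that represents it, and to do linear algebra with the bars, one needs a basis of such representatives. The barcode and the bases are obtained together by factoring a boundary matrix.

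This matrix is very sparse, but its factors need not be. Two questions therefore govern the size of the data that can be analyzed:
\begin{enumerate}
\item \underline{\smash{Storing}} the bases. Can the representatives be chosen so that their total size is well below the quadratic worst case?
\item \underline{\smash{Computing}} the bases. Does sparse elimination finish well before the cubic worst case?
\end{enumerate}
Experience suggests that both answers are yes. In particular, Hang, Giusti, Ziegelmeier and Henselman-Petrusek \cite{umatch} showed that all the relevant bases can be recovered from one triangular block of a \emph{U-match decomposition}. In their experiments on two- and three-dimensional images, this block had fewer off-diagonal entries than rows.

One would like a theorem behind such observations. Images offer two promising hypotheses: their cells interact only with neighbors in a grid, and their values are noisy. We prove that in dimension three these two hypotheses together, with the noise small compared to the signal, improve neither bound by more than a constant factor. We first recall the objects involved.

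\subsection{Persistence reviewed}

An \emph{image} is a function $f:\{1,\dots,N\}^3\to\mathbb R$; it has $n=N^3$ voxels. There are two usual ways to turn it into a filtered cubical complex $X$. In the \emph{V-construction} the voxels are the vertices of $X$, and the value of a cell is the largest value of its vertices. In the \emph{T-construction} the voxels are the cubes of $X$, and the value of a cell is the smallest value of a cube containing it. In either case we order the cells by value, breaking ties in any way that puts faces first.

Fix a prime $p$, and let $D$ be the matrix of the boundary map from squares to edges over $\F$. A \emph{U-match decomposition} \cite{umatch} of $D$ is an identity
\[
\RR M=D\CC ,
\]
where $\RR$ and $\CC$ are upper unitriangular and $M$ has at most one nonzero entry in each row and column. Every matrix has one. The support $\mu$ of $M$ does not depend on the decomposition, because the rank of each lower-left corner of $D$ equals the number of elements of $\mu$ in that corner. Each \emph{matched pair} $(i,j)\in\mu$ gives a bar in degree one, from the value of edge $i$ to the value of square $j$. We write $\rho$ for the set of matched rows and $\kappa$ for the set of matched columns.

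The decomposition is \emph{proper} if the unmatched columns of $\RR$ and the unmatched rows of $\CC$ are standard unit vectors. In that case the compressed format of \cite{umatch} keeps only $D$, $M$ and $(\RR_{\rho\rho})^{-1}$.

\subsection{Global duality}

Each matched pair $(i,j)$ has representatives of two kinds \cite{dualities}. A \emph{primal representative} is a cycle
\[
z=D\chi,\qquad \max\supp\chi=j,\qquad \max\supp z=i .
\]
It appears with edge $i$ and is filled with square $j$. A \emph{dual representative} is a relative cocycle
\[
\phi=yD,\qquad \min\supp y=i,\qquad \min\supp\phi=j .
\]
Here the row vector $y$ represents the bar in absolute cohomology. Every U-match decomposition supplies both kinds, since
\begin{equation}\label{eq:match}
D\cdot\col_j(\CC)=M[i,j]\,\col_i(\RR),\qquad
\row_i(\RR^{-1})\cdot D=M[i,j]\,\row_j(\CC^{-1}).
\end{equation}

Representatives are far from unique, and we want bounds that hold for the best choice. Call a matched pair \emph{$m$-dense} if every primal representative has at least $m$ nonzero entries in $\rho$, and every dual representative has at least $m$ nonzero entries in $\kappa$.

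\subsection{Noise}

In smoothed analysis \cite{ST}, one asks for the largest expected cost of an input that has been randomly perturbed. By \emph{small noise} we mean a family $\xi$ of i.i.d.\ random variables, one for each voxel, whose law is either
\begin{enumerate}
\item any atomless law on $(-\frac12,\frac12)$, or
\item centered Gaussian with standard deviation $0<\sigma\le 1/(4\sqrt{\ln n})$.
\end{enumerate}
Our images take values in $\{0,\dots,4\}$. Noise of the first kind may therefore spread over an interval a quarter as long as the range of the signal.

Noise shuffles the voxels of each gray level uniformly, so a construction cannot prescribe their order. It also tends to create small representatives: a region that happens to receive more unknowns than equations supports a solution of its own. In a region of side $\ell$ the chance surplus has order $\ell^{3/2}$, while a solution confined to the region must satisfy order $\ell^2$ extra equations along its surface. This is the competition that Imry and Ma \cite{IM} identified in random magnets. Most of our work consists in showing that the surface wins, simultaneously for regions of all shapes and sizes.

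\section{Contributions}

The main result is the following.

\begin{theorem}[Dense representatives]\label{thm:main}
For every prime $p$ there exist $\gamma>0$, numbers $\varepsilon_N\to0$, and images $g_N:\{1,\dots,N\}^3\to\{0,1,2,3,4\}$ with the following property. Let $\xi$ be any small noise, and put $n=N^3$. With probability at least $1-\varepsilon_N$, for both cubical constructions and every way of breaking ties, the matrix $D$ of $g_N+\xi$ over $\F$ has at least $\gamma n$ matched pairs that are $\gamma n$-dense and give bars of length greater than $1$.
\end{theorem}

Two consequences answer the questions above. The first concerns every decomposition, however it was found.

\begin{corollary}[Storage]\label{cor:storage}
On the event of Theorem \ref{thm:main}, in every U-match decomposition of $D$, each of $\RR$, $\RR^{-1}$, $\CC$ and $\CC^{-1}$ has at least $\gamma^2n^2/4$ nonzero entries. If the decomposition is proper, so does $(\RR_{\rho\rho})^{-1}$.
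\end{corollary}

The second concerns \emph{elimination procedures}, defined in \S\ref{sec:elimination}. These are the methods that add only finished columns, or add only finished rows, or take Schur complements one pivot at a time.

\begin{corollary}[Time]\label{cor:time}
On the event of Theorem \ref{thm:main}, and if $\gamma n\ge2$, every elimination procedure has cost at least $\gamma^3n^3/4$ on $D$, and on every submatrix of $D$ that contains the pivot block $D_{\rho\kappa}$.
\end{corollary}

The standard algorithm and the cohomology algorithm never use more than $O(n^3)$ operations and $O(n^2)$ memory. Under small noise, their smoothed complexity on three-dimensional images with values in $[0,4]$ is therefore $\Theta(n^3)$ in time and $\Theta(n^2)$ in memory, with or without clearing and compression.

Three limits of these statements should be kept in mind. The images $g_N$ are designed textures, and nothing is claimed about pure noise or about the Gaussian fields tested in \cite{umatch}. The constant $\gamma$ that we obtain is extremely small. Finally, Corollary \ref{cor:time} does not apply to all algorithms; fast matrix multiplication gives subcubic ones \cite{MMS,MS}.

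\section{Organization}

We discuss earlier work in \S\ref{sec:literature} and fix notation in \S\ref{sec:notation}. In \S\ref{sec:umatch} we relate the cost of elimination to the sizes of representatives, and deduce the two corollaries from Theorem \ref{thm:main}. In \S\ref{sec:band} we prove a version of that theorem for random band matrices. In \S\ref{sec:images} we transfer it to images, and \S\ref{sec:conclusion} lists open questions. Appendix \ref{sec:appendix} contains two estimates on lattice contours.

\section{Related literature}\label{sec:literature}

The standard algorithm is due to \cite{ELZ,ZC}, and the cohomology algorithm to \cite{dualities}. Clearing and compression \cite{twist,chunk} discard unmatched columns and rows in advance. Lazy implementations \cite{ripser,umatch} regenerate reduced vectors instead of storing them. Solvers specialized to images include \cite{WCV,cubical,LSP}.

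Morozov \cite{morozov} gave a simplicial filtration on which the standard algorithm takes cubic time. Worst cases for clique, Vietoris--Rips and \v Cech filtrations are studied in \cite{GHK,GW,BHV}, and \cite{GHK} also shows that random clique filtrations are cheaper on average than in the worst case. Variants of reduction that try to keep columns sparse are compared in \cite{sparse}. We know of no published cubic lower bound for voxel images, even without noise.

The authors of \cite{umatch} point out that persistence fixes the order of rows and columns, which rules out the usual pivoting strategies of sparse linear algebra. Our results give a measure of that restriction. For positive definite systems on a three-dimensional grid, where the order is free, nested dissection needs only $O(n^{4/3})$ storage and $O(n^2)$ operations \cite{LRT}.

Several ideas in the proof come from elsewhere. Counting the work of elimination by products of row and column sizes goes back to Markowitz \cite{markowitz}. Edelsbrunner and Parsa \cite{EP} encoded sparse matrices in complexes; we use linking numbers in order to stay in $\mathbb R^3$. M\'esz\'aros \cite{mesz1,mesz2} found localization transitions for kernels of one-dimensional band matrices over finite fields, where delocalization requires a growing bandwidth. Most importantly, Ding and Zhuang \cite{DZ} gave a short proof of long-range order in the random-field Ising model, by reversing the disorder inside a contour and applying the coarse-graining of \cite{chalker,FFS}. Proposition \ref{prop:peierls} follows their plan.

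Relative to these works, the new ingredients are the following.
\begin{enumerate}
\item The kernel of a matrix plays the part of the Gibbs measure, and \underline{\smash{local transposition}} plays the part of the spin flip. The rank--nullity theorem connects the two sides.
\item We estimate all cosets of the kernel at once. This controls the \underline{\smash{sparsest}} solution rather than a typical one, and lets us show that its support has full volume.
\item Global duality turns the density of cycles and cocycles into a single time bound for row and column methods.
\end{enumerate}

\section{Notation and conventions}\label{sec:notation}

All linear algebra is over $\F$. We write $x[i]$ and $D[i,j]$ for entries, $D_{\sigma\tau}$ for the submatrix with rows $\sigma$ and columns $\tau$, and $|x|$ for the number of nonzero entries of a vector.

Points of $\Z^3$ used to index a band matrix are called \emph{sites}. Distance between sites is $\ell^1$ distance, and $\Lambda_r=[-r,r]^3\cap\Z^3$. The symmetric difference of two sets is $A\oplus A'$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

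\section{U-match decomposition and the cost of elimination}\label{sec:umatch}

In the two lemmas of this section, $D$ may be any matrix.

\subsection{The linking form}

There is a well-defined bilinear form between the column space and the row space of $D$, given by
\[
\langle D\chi,\;yD\rangle=yD\chi .
\]
Let $Z_{\le i}$ consist of the vectors in the column space supported on indices $\le i$. Let $Z^{\ge j}$ consist of the vectors in the row space supported on indices $\ge j$.

\begin{lemma}\label{lem:form}
The last nonzero entry of a nonzero vector in the column space lies in $\rho$. The first nonzero entry of a nonzero vector in the row space lies in $\kappa$. The rank of the form on $Z_{\le i}\times Z^{\ge j}$ is the number of pairs $(i',j')\in\mu$ with $i'\le i$ and $j'\ge j$.
\end{lemma}

\begin{proof}
Write $D=\RR M\CC^{-1}$. The vectors $\col_{i'}(\RR)$ with $i'\in\rho$ form a basis of the column space, and their last nonzero entries are in the distinct positions $i'$. This gives the first claim, and shows that those with $i'\le i$ span $Z_{\le i}$. The same reasoning applies to the vectors $\row_{j'}(\CC^{-1})$ with $j'\in\kappa$. By \eqref{eq:match}, $\langle\col_{i'}(\RR),\row_{j'}(\CC^{-1})\rangle$ is nonzero exactly when $(i',j')\in\mu$.
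\end{proof}

\subsection{Elimination procedures}\label{sec:elimination}

An \emph{elimination procedure} is a computation of one of the following three types.
\begin{enumerate}
\item[\textbf{(E1)}] Add multiples of columns to later columns until the nonzero columns end in distinct rows. A column may be added to others only after it has reached its final form. Adding a multiple of $z$ costs $|z|$.
\item[\textbf{(E2)}] Do the same for rows, adding finished rows to earlier rows until the nonzero rows begin in distinct columns.
\item[\textbf{(E3)}] Choose a nonzero entry that is the last in its column $z$ and the first in its row $\phi$. Subtract the multiple of $z\phi$ that cancels it, at cost $(|z|-1)(|\phi|-1)$. Repeat until the matrix is zero.
\end{enumerate}
The standard and exhaustive reductions have type (E1). The cohomology algorithm and both factorization algorithms of \cite{umatch} have type (E2); regenerating a finished row each time it is used costs at least as much as reading it. Type (E3) is elimination of Pareto pairs, in any order. Clearing and compression amount to running a procedure on a submatrix that contains $D_{\rho\kappa}$.

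\begin{lemma}\label{lem:cost}
Suppose an elimination procedure is run on a submatrix $D'$ of $D$ containing $D_{\rho\kappa}$. Then there are primal and dual representatives $z_{ij},\phi_{ij}$ of the pairs $(i,j)\in\mu$ such that its cost is at least
\[
\sum_{(i,j)\in\mu}\bigl(|(z_{ij})_\rho|-1\bigr)\bigl(|(\phi_{ij})_\kappa|-1\bigr).
\]
\end{lemma}

\begin{proof}
We first show that the procedure produces an expansion $D'=\sum_k z'_k\phi'_k$ in which the columns $z'_k$ end in distinct positions, the rows $\phi'_k$ begin in distinct positions, and the cost is at least $\sum_k(|z'_k|-1)(|\phi'_k|-1)$. For (E3) this is immediate. For (E1), let the $z'_k$ be the nonzero final columns. Let $\phi'_k$ have entry $1$ at the position of $z'_k$, and let $-\phi'_k[j]$ be the total multiple of $z'_k$ added to a later column $j$. The expansion then holds, and $z'_k$ was added at least $|\phi'_k|-1$ times. Type (E2) is symmetric.

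Rescale the $z'_k$ and the $\phi'_k$, and complete each family by unit vectors to an upper unitriangular matrix. The expansion becomes a U-match decomposition of $D'$. By \eqref{eq:match}, $z'_k$ and $\phi'_k$ are representatives of the matched pairs of $D'$.

By Lemma \ref{lem:form}, each unmatched row of $D$ is a combination of later rows, and each unmatched column is a combination of earlier columns. Deleting them changes the rank of no lower-left corner, so $D'$ has the same matched pairs as $D$. Now let $z'=D'\chi$ represent $(i,j)$. Extend $\chi$ by zeros and put $z=D\chi$. Then $z$ restricts to $z'$. Its last nonzero entry lies in $\rho$, hence in a row of $D'$, hence at $i$. So $z$ is a primal representative for $D$, and $|z_\rho|\le|z'|$. Dual representatives extend in the same way.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor:storage} and \ref{cor:time}]
Corollary \ref{cor:time} follows from Lemma \ref{lem:cost}, since $\gamma n(\gamma n-1)^2\ge\gamma^3n^3/4$.

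For a $\gamma n$-dense pair $(i,j)$, equation \eqref{eq:match} shows that $\col_i(\RR)$ and $\row_j(\CC^{-1})$ have at least $\gamma n$ nonzero entries. Each row and column of $D$ has at most four, so $\col_j(\CC)$ and $\row_i(\RR^{-1})$ have at least $\gamma n/4$. If the decomposition is proper, the rows of $\RR$ indexed by $\rho$ are supported in $\rho$. The same then holds for $\RR^{-1}$, and these rows form the matrix $(\RR_{\rho\rho})^{-1}$. Summing over the dense pairs gives Corollary \ref{cor:storage}.
\end{proof}

\begin{remark}
Corollary \ref{cor:time} has no analog for planar images. There each row of $D$ has at most two nonzero entries. Cancelling leading entries preserves this property, so the cohomology algorithm has cost $O(n^2)$ in the sense of (E2).
\end{remark}

\section{Random band matrices}\label{sec:band}

Attach $w$ rows and $w$ columns to each site of $\Z^3$. Let the entries $B[l,k]$ be independent and uniform in $\F$ when the sites of row $l$ and column $k$ are at distance at most $1$, and zero otherwise. Independently, give each row a \emph{label} $a_l$ and each column a label $b_k$, all i.i.d.\ uniform on $[0,1]$. Throughout this section, $w$ is a sufficiently large absolute constant.

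Let $B_L$ be the submatrix on the sites of $V=\{1,\dots,L\}^3$. Its \emph{pivots} are its matched pairs when the rows are listed by decreasing label and the columns by increasing label. Thus the rank of the part of $B_L$ with $a_l\le a$ and $b_k\le b$ is the number of pivots in that part.

A \emph{column witness} for a pivot $(l,k)$ is a vector $x$ such that
\[
x[k]\ne0,\qquad x[k']=0\ \text{ if } b_{k'}>b_k,\qquad (B_Lx)[l']=0\ \text{ if } a_{l'}<a_l .
\]
\emph{Row witnesses} are defined by exchanging the roles of rows and columns.

\begin{theorem}\label{thm:band}
There is $\gamma_0>0$ such that, with probability tending to $1$ as $L\to\infty$, at least $wL^3/5$ pivots of $B_L$ have the property that all their row and column witnesses have at least $\gamma_0L^3$ nonzero entries.
\end{theorem}

\subsection{Kernel vectors and contours}

Until \S\ref{sec:bandproof} we work on all of $\Z^3$ with fixed thresholds $\frac14\le a\le b\le1$. A row is \emph{present} if its label is at most $a$, and a column is present if its label is at most $b$. For a finite set $W$ of sites, let $\nr(W)$ and $\nc(W)$ count the present rows and columns at $W$.

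A \emph{vector} will mean a finitely supported vector $x$ on the present columns. We write $x_v$ for its part at site $v$, and put
\begin{align*}
S(x)&=\{v: x_v\neq0\},\\
F(x)&=\{v: (Bx)[l]\ne0\text{ for some present row $l$ at }v\},\\
K(W)&=\{x: S(x)\subseteq W,\ F(x)=\emptyset\}.
\end{align*}
The sites of $F(x)$ are \emph{violated}. Let $h(W)=\dim K(W)$. Likewise, let $h^*(W)$ be the dimension of the space of row vectors that are supported on the present rows at $W$ and annihilate all present columns.

Let $G$ be the graph on $\Z^3$ that joins sites at distance at most $2$. A \emph{contour} is a finite set $A\ni0$ such that both $A$ and its complement are connected in $G$. Let $\partial A$ be the set of nearest-neighbor edges leaving $A$. Let $I(A)$ and $O(A)$ be the sets of their endpoints inside and outside $A$, and put $A^\circ=A\setminus I(A)$.

\begin{lemma}\label{lem:contours}
There are at most $C^m$ contours with $|\partial A|=m$. Each satisfies $A\subseteq\Lambda_{Cm}$ and $|A|\le m^{3/2}$, and $I(A)$ is connected by steps of length at most $C$. If $A\subseteq\Lambda_r$ with $r\ge1$, then $|A|\le rm$.
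\end{lemma}

These standard facts are proved in Appendix \ref{sec:appendix}.

Suppose $x_0\ne0$, and let $S_0(x)$ be the $G$-component of $S(x)$ containing $0$. Define $A(x)$ to be the complement of the infinite $G$-component of $\Z^3\setminus S_0(x)$. Then $A=A(x)$ is a contour, and it lies in every box $\Lambda_r$ that contains $S_0(x)$. Any site of $A$ within distance $2$ of the complement of $A$ belongs to $S_0(x)$. Hence
\begin{equation}\label{eq:wall}
I(A)\subseteq S(x),\qquad\text{and}\qquad S(x)\setminus A\text{ is at distance at least $3$ from }A .
\end{equation}
In particular, no row meets both $A$ and $S(x)\setminus A$. So the restriction $x|_A$ satisfies
\begin{equation}\label{eq:restrict}
F(x|_A)\subseteq F(x).
\end{equation}

\subsection{Local transposition}

Write $B_{uv}$ for the $w\times w$ block with rows at $u$ and columns at $v$. To \emph{transpose at} a finite set $A$ means to do two things. At each site of $A$, exchange the list of row labels with the list of column labels. For all $u,v\in A$, replace $B_{uv}$ by $(B_{vu})^T$. This operation preserves the law of the labeled matrix.

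Fix an integer $r\ge1$, and let $h^A$ be the value taken by $h(\Lambda_r)$ after transposition at $A$.

\begin{lemma}\label{lem:flip}
Let $A\subseteq\Lambda_r$, and let $E$ be the set of sites of $\Lambda_r$ at distance at least $3$ from $A$. Then $h^A\ge h^*(A^\circ)+h(E)$.
\end{lemma}

\begin{proof}
Let $y$ be one of the row vectors counted by $h^*(A^\circ)$. After transposition, $y^T$ is supported on columns with labels at most $a\le b$, which are present. It meets only rows at $A$. Those that are present come from columns with labels at most $a\le b$, which $y$ annihilates. So $y^T$ is a kernel vector of the transposed system. The vectors of $K(E)$ involve no row or column at $A$, so they remain kernel vectors. The two families have disjoint supports.
\end{proof}

For every finite $A\subseteq\Z^3$, define the centered random variable
\[
\Delta(A)=\nc(A)-\nr(A)-(b-a)w|A|+h^A-h(\Lambda_r).
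\]
Put $\theta=1/240$. The next lemma is the place where we need at least three dimensions.

\begin{lemma}\label{lem:fluct}
For every $m\ge1$, the probability that $\Delta(A)>\theta wm$ for some contour with $|\partial A|=m$ is at most $\exp(-cwm^{1/4})$.
\end{lemma}

The proof is deferred to Appendix \ref{sec:appendix}.

\subsection{A Peierls estimate for cosets}

\begin{proposition}\label{prop:peierls}
Suppose $(b-a)r\le\theta$, and let $m_0\ge1$. With probability at least $1-\exp(-cwm_0^{1/4})$, the following holds for all $m\ge m_0$ and all vectors $x$ with $S(x)\subseteq\Lambda_r$ and $F(x)\cap\Lambda_{r-1}=\emptyset$. The fraction of vectors $x'\in x+K(\Lambda_r)$ such that $x'_0\ne0$ and $|\partial A(x')|\ge m$ is at most
\[
p^{\,w(|F(x)|-\theta m)} .
\]
\end{proposition}

\begin{proof}
Fix a contour $A\subseteq\Lambda_r$ with $|\partial A|=m$. Write $I=I(A)$ and $O=O(A)$, so that $|I|,|O|\le m\le6|O|$. Note that $A^\circ\subseteq\Lambda_{r-1}$.

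\emph{Step 1: counting inside the contour.} Let $H$ be the space of vectors that are supported in $A$ and violate no site of $A^\circ$. Rows at $A^\circ$ meet only columns at $A$, so rank--nullity gives
\[
\dim H=\nc(A)-\nr(A^\circ)+h^*(A^\circ).
\]
Define
\[
Y_A=\sum_{\hat x\in H,\ I\subseteq S(\hat x)}p^{-\nr(F(\hat x))},
\qquad
e_A=\nc(A)-\nr(A)+h^*(A^\circ)-\nr(O).
\]
Condition on all labels, and on all entries except those in the rows at $I\cup O$. This determines $H$ and $e_A$. Let $\hat x$ occur in the sum. Then $F(\hat x)\subseteq I\cup O$. Every site of $I\cup O$ is within distance $1$ of $S(\hat x)$, so the values $(B\hat x)[l]$ on the present rows at $I\cup O$ are independent and uniform. Each site $v\in I\cup O$ thus contributes an independent factor to $p^{-\nr(F(\hat x))}$, with mean at most $2p^{-\nr(\{v\})}$. The conditional mean of $Y_A$ is therefore at most
\[
2^{2m}\,p^{\dim H-\nr(I)-\nr(O)}=4^mp^{e_A}.
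\]

\emph{Step 2: the good event.} Consider the three inequalities
\begin{equation}\label{eq:good}
Y_A\le p^{\,e_A+\theta wm},\qquad \nr(O)\ge5\theta wm,\qquad \Delta(A)\le\theta wm .
\end{equation}
By Markov's inequality, the first fails with probability at most $4^m2^{-\theta wm}$. The variable $\nr(O)$ is binomial with mean at least $wm/24=10\theta wm$, so the second fails with probability at most $e^{-cwm}$. Use Lemma \ref{lem:contours} to sum these bounds over $A$, and use Lemma \ref{lem:fluct} for the third inequality. As $w$ is large, with probability at least $1-\exp(-cwm_0^{1/4})$ all three hold for every contour $A\subseteq\Lambda_r$ with $|\partial A|\ge m_0$. Assume this event. It does not depend on $x$.

\emph{Step 3: counting in a coset.} Let $x'\in x+K(\Lambda_r)$ have $A(x')=A$, and let $E$ be as in Lemma \ref{lem:flip}. We have $F(x')=F(x)$. By \eqref{eq:wall} and \eqref{eq:restrict}, the vector $x'|_A$ occurs in the sum $Y_A$, with weight at least $p^{-w|F(x)|}$. So it can take at most $p^{w|F(x)|}Y_A$ values. By \eqref{eq:wall}, two such vectors $x'$ with the same restriction to $A$ differ by an element of $K(E)$. Hence the fraction of the coset with $A(x')=A$ is at most
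\[
p^{\,w|F(x)|+h(E)-h(\Lambda_r)}\,Y_A .
\]
By Lemma \ref{lem:flip} and the definition of $\Delta$,
\[
e_A+h(E)-h(\Lambda_r)\le\Delta(A)+(b-a)w|A|-\nr(O).
\]
By Lemma \ref{lem:contours}, $(b-a)|A|\le(b-a)rm\le\theta m$. So \eqref{eq:good} bounds the fraction by $p^{\,w(|F(x)|-2\theta m)}$. Finally, sum over all contours whose boundary has size at least $m$, using $\sum_{m'\ge m}C^{m'}p^{-2\theta wm'}\le p^{-\theta wm}$.
\end{proof}

We will twice use the following fact. If some vector of $K(\Lambda_r)$ is nonzero at $0$, then at least half of them are, because the others form a proper subspace.

\begin{corollary}\label{cor:nofinite}
If $a=b$, the probability that some vector has $x_0\ne0$ and $F(x)=\emptyset$ is at most $e^{-cw}$.
\end{corollary}

\begin{proof}
Apply Proposition \ref{prop:peierls} to the zero coset, with $m=m_0=1$. As $p^{-\theta w}<\frac12$, with probability at least $1-e^{-cw}$ every vector of $K(\Lambda_r)$ vanishes at $0$. The complementary events increase with $r$. Let $r\to\infty$.
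\end{proof}

\subsection{From surface to volume}

Call $x$ an \emph{open solution of radius $t$} if $x_0\neq0$, $S(x)\subseteq\Lambda_t$ and $F(x)\cap\Lambda_{t-1}=\emptyset$. Restricting an open solution to a smaller box gives an open solution of the smaller radius. The next argument is modeled on De Giorgi's density estimate for minimal surfaces; see \cite{giusti}.

\begin{proposition}\label{prop:density}
Suppose $(b-a)r\le\theta$. With probability $1-o(1)$ as $r\to\infty$, uniformly in $a$ and $b$, at least one of the following holds.
\begin{enumerate}
\item Some vector of $K(\Lambda_{r^{1/10}})$ is nonzero at $0$.
\item Every open solution of radius $r$ has $|S(x)|\ge(\theta r/84)^3$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $r$ be large and put $m_0=r^{1/20}$. With probability at least $1-r\exp(-cwr^{1/80})$, the conclusion of Proposition \ref{prop:peierls} holds for every integer radius $1\le t\le r$. Assume this. Assume also that the first alternative fails, and that an open solution of radius $r$ exists.

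We claim that every vector of $K(\Lambda_r)$ vanishes at $0$. Otherwise at least half do not, and since $p^{-\theta wm_0}<\frac12$, one of those has $|\partial A(x)|<m_0$. By \eqref{eq:restrict}, its restriction to $A(x)\subseteq\Lambda_{Cm_0}\subseteq\Lambda_{r^{1/10}}$ is a kernel vector. This would be the first alternative.

Let $\nu(t)$ be the least value of $|S(x)|$ among open solutions of radius $t\le r$. It is nondecreasing in $t$. Let $x'$ be any open solution of radius $t\ge r/2$, and put $A=A(x')$. By \eqref{eq:restrict}, $x'|_A$ is also an open solution. So $|A|\ge\nu(t)$, and Lemma \ref{lem:contours} gives
\begin{equation}\label{eq:big}
|\partial A(x')|\ge\nu(t)^{2/3}.
\end{equation}
By the claim, $x'|_A$ violates some site, which must lie outside $\Lambda_{t-1}$. So $A$ is not contained in $\Lambda_{t-2}$, and neither is $S_0(x')$. As $S_0(x')$ is $G$-connected and contains $0$, it has at least $t/2$ sites. Thus $\nu(t)\ge r/4$, and in particular $\nu(t)^{2/3}\ge m_0$.

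Now let $x$ attain $\nu(t)$. By the claim, every member of $x+K(\Lambda_t)$ is an open solution, and so satisfies \eqref{eq:big}. The fraction in Proposition \ref{prop:peierls} therefore equals $1$ for $m=\nu(t)^{2/3}$. This forces
\[
|F(x)|\ge\theta\,\nu(t)^{2/3}.
\]
On the other hand, each violated site is within distance $1$ of $S(x)\setminus\Lambda_{t-2}$. This set has at most $\nu(t)-\nu(t-2)$ sites, because the restriction of $x$ to $\Lambda_{t-2}$ is an open solution. Hence $7(\nu(t)-\nu(t-2))\ge\theta\nu(t)^{2/3}$, and
\[
\nu(t)^{1/3}-\nu(t-2)^{1/3}\ \ge\ \frac{\nu(t)-\nu(t-2)}{3\nu(t)^{2/3}}\ \ge\ \frac{\theta}{21}.
\]
Sum over those $t=r,r-2,\dots$ that are at least $r/2$. There are at least $r/4$ terms, so $\nu(r)^{1/3}\ge\theta r/84$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:band}}\label{sec:bandproof}

Put $\eta=1200/L$ and $r=\lfloor\theta/(2\eta)\rfloor$, and let $L$ be large. Each statement below about columns has a counterpart for rows, because transposing the whole labeled matrix preserves its law.

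We will apply the results above with $b$ equal to the label of a given column $k$. Corollary \ref{cor:nofinite} and Proposition \ref{prop:density} concern events that depend on the labels only through the sets of present rows and columns. For such events, conditioning on $b_k=b$ is the same as conditioning on $k$ being present. If $b\ge\frac13$, this increases probabilities by a factor of at most $3$.

\emph{Step 1: many columns are free.} Call column $k$ \emph{free} if $b_k\ge\frac13$ and, at thresholds $a=b=b_k$, every vector with $F(x)=\emptyset$ vanishes at the site of $k$. By Corollary \ref{cor:nofinite}, this has probability at least $\frac23(1-3e^{-cw})\ge0.65$. By the ergodic theorem, with probability tending to $1$ there are at least $0.64\,wL^3$ free columns at $V$, and at least as many free rows.

\emph{Step 2: their partners have nearby labels.} For a column $k$ of $B_L$, let $\hat a_k$ be the label of the row matched to it, with $\hat a_k=\infty$ if there is none. Then $\hat a_k\le a$ exactly when column $k$ is independent of the earlier columns, once all are restricted to the rows with label at most $a$. Define $\hat a_k^+$ in the same way after adjoining to $B_L$ the $6wL^2$ rows at distance $1$ from $V$. Then $\hat a^+_k\le\hat a_k$. Comparing ranks gives
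\begin{equation}\label{eq:window}
\#\{k:\hat a_k^+\le a<\hat a_k\}\le6wL^2\qquad\text{for every real }a .
\end{equation}
The enlarged matrix contains every row that meets $V$, so a free column has $\hat a_k^+\le b_k$. If it also has $\hat a_k>b_k+\eta$, it is counted in \eqref{eq:window} for all $a\in[b_k,b_k+\eta]\subseteq[0,2]$. Integrating over $a$ shows that there are at most $12wL^2/\eta=0.01\,wL^3$ such columns.

So at least $0.63\,wL^3$ pivots $(l,k)$ have a free column and $a_l\le b_k+\eta$. At least as many have a free row and $b_k\le a_l+\eta$. There are at most $wL^3$ pivots in all. Hence at least $0.26\,wL^3$ pivots satisfy
\begin{equation}\label{eq:central}
\text{$l$ and $k$ are free},\qquad|a_l-b_k|\le\eta .
\end{equation}

\emph{Step 3: their witnesses are dense.} For a column with $b_k\ge\frac13$, center the boxes at its site and take $b=b_k$ and $a=b_k-2\eta\ge\frac14$. Call $k$ \emph{exceptional} if both alternatives of Proposition \ref{prop:density} fail, or if some row at $\Lambda_{r^{1/10}+1}$ has its label in $(a,b]$. This has probability $o(1)+O(wr^{3/10}\eta)=o(1)$. By Markov's inequality, with probability tending to $1$ at most $0.01\,wL^3$ columns at $V$ are exceptional. Also, for at most $6rwL^2\le0.01\,wL^3$ columns the box $\Lambda_r$ is not contained in $V$. Discard the pivots whose column is of either kind, and do the same for rows. At least $0.22\,wL^3$ pivots satisfying \eqref{eq:central} remain.

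Let $(l,k)$ be one of them. The first alternative of Proposition \ref{prop:density} cannot hold for $k$: no nearby row has its label in $(a,b]$, so the vector it provides would show that $k$ is not free. So the second alternative holds. Since $a<a_l$, any column witness restricts to an open solution of radius $r$. It therefore has at least $(\theta r/84)^3\ge\gamma_0L^3$ nonzero entries. The same argument applies to row witnesses. \qed

\section{Linking and global duality}\label{sec:images}

We now place $B_L$ inside an image. Its columns become dark loops, its rows become bright loops, and its entries become linking numbers. For a set $S$ of voxels, let $U(S)\subset\mathbb R^3$ be the union of the closed unit cubes centered at the points of $S$.

\subsection{The image}

\begin{lemma}\label{lem:link}
There is an integer $\lambda=\lambda(p)$ with the following property. For every $L$ and every possible value of $B_L$, the grid $\{2,\dots,\lambda L-1\}^3$ contains oriented simple closed lattice paths $\alpha_k$, one for each column, and $\beta_l$, one for each row, such that
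\begin{enumerate}
\item the sets $U(\alpha_k)$ and $U(\beta_l)$ are pairwise disjoint solid tori with these paths as cores;
\item each path has a voxel, its \emph{gate}, such that the cubes of its other voxels have contractible union;
\item the linking number of $\alpha_k$ and $\beta_l$ is $B[l,k]$ modulo $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Join each row to each column whose site is at distance at most $1$ from its own. This gives a locally finite, $\Z^3$-periodic bipartite graph. By general position it has a periodic piecewise linear embedding in $\mathbb R^3$. Remove a short middle piece from every edge, and thicken each remaining star to a narrow disc, periodically and disjointly. The boundaries of these discs are our initial curves. All their linking numbers vanish.

Around the middle of the edge $(l,k)$, choose a small ball that meets $\alpha_k$ and $\beta_l$ in one arc each and meets no other curve. Inside it, replace the arc of $\alpha_k$ by one that winds $B[l,k]\in\{0,\dots,p-1\}$ times around the arc of $\beta_l$. This adds $B[l,k]$ to the linking number of $\alpha_k$ with $\beta_l$, and does not change its linking number with any other $\beta_{l'}$. Keep only the curves that belong to sites of $V$.

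Only finitely many local pictures occur, up to translation. So one mesh size, independent of $L$ and $B_L$, is fine enough to move all the curves by an isotopy onto disjoint simple closed lattice paths. Refine the mesh by a further factor of $4$. Then (1) holds, and the midpoint of any edge of the previous mesh on a path serves as its gate.
\end{proof}

Given $N$, put $L=\lfloor N/\lambda\rfloor$ and define
\[
g=\begin{cases}
0&\text{on the paths $\alpha_k$, except at their gates},\\
1&\text{at the gates of the $\alpha_k$},\\
3&\text{at the gates of the $\beta_l$},\\
4&\text{on the paths $\beta_l$, except at their gates},\\
2&\text{elsewhere}.
\end{cases}
\]
Let $f=g+\xi$, where $|\xi|<\frac12$ everywhere. Write $s_k$ and $t_l$ for the values of $f$ at the gates of $\alpha_k$ and $\beta_l$, and suppose that these are distinct. Label the columns of $B_L$ in the order of increasing $s_k$, and the rows in the order of decreasing $t_l$. Pivots and witnesses depend on the labels only through these two orders.

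\subsection{From witnesses to representatives}

\begin{proposition}\label{prop:transfer}
Let $D$ be the boundary matrix of $f$, for either construction and any way of breaking ties. The pivots $(l,k)$ of $B_L$ correspond injectively to matched pairs of $D$ with bars $[s_k,t_l)$. If all witnesses of a pivot have at least $m$ nonzero entries, then the corresponding pair is $m$-dense.
\end{proposition}

\begin{proof}
The complex $X$ is contractible. So the column space of $D$ is the space of $1$-cycles, and its row space is the space of $2$-cocycles.

Draw $X$ with the voxels centered at integer points. Call an edge \emph{low} if its value is below $\frac32$, and a square \emph{high} if its value is above $\frac52$. A high square lies in two cubes of $X$, and the \emph{dual edge} of the square joins their centers. In both constructions,
\begin{itemize}
\item an edge of value $s$ lies in $U(\{f\le s\})$;
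\item the dual edge of a high square of value $t$ lies in $U(\{f\ge t\})$.
\end{itemize}
So a cycle $z$ made of low edges is a sum of cycles in the disjoint tori $U(\alpha_k)$. Let $\pi(z)[k]\in\F$ be the homology class of its part in $U(\alpha_k)$. Likewise, a cocycle $\phi$ supported on high squares is the same thing as a cycle of dual edges, and it splits among the tori $U(\beta_l)$. Let $\pi^*(\phi)$ be the row vector of the classes of its parts.

If $z=D\chi$, then $\langle z,\phi\rangle=\phi\chi$ is the intersection number of $\chi$ with the dual cycle. This is the linking number of the two cycles, which depends only on their classes in the tori. With the appropriate orientation convention, we get
\begin{equation}\label{eq:link}
\langle z,\phi\rangle=\pi^*(\phi)\,B_L\,\pi(z).
\end{equation}

Let $i_k$ be the least index of a low edge such that some $z\in Z_{\le i_k}$ has $\pi(z)[k]\ne0$. We check that it exists and has value $s_k$. By Lemma \ref{lem:link}(2), edges of smaller value carry no nonzero class in $U(\alpha_k)$. Edges of value at most $s_k$ carry the path $\alpha_k$ in the V-construction, and its translate by $(\frac12,\frac12,\frac12)$ in the T-construction. In the same way, with the roles of the constructions exchanged, there is a greatest index $j_l$ of a high square such that some $\phi\in Z^{\ge j_l}$ has $\pi^*(\phi)[l]\neq0$, and this square has value $t_l$.

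Because cycles split among the tori, for low $i$ and high $j$ we have
\begin{equation}\label{eq:images}
\pi(Z_{\le i})=\operatorname{span}\{e_k:i_k\le i\},\qquad
\pi^*(Z^{\ge j})=\operatorname{span}\{e_l:j_l\ge j\},
\end{equation}
where $e_k$ and $e_l$ are unit vectors. By \eqref{eq:link}, the rank of the linking form on $Z_{\le i}\times Z^{\ge j}$ is thus the number of pivots $(l,k)$ with $i_k\le i$ and $j_l\ge j$. Compare this with Lemma \ref{lem:form}. By inclusion--exclusion, $(i_k,j_l)\in\mu$ for every pivot $(l,k)$.

Let $z=D\chi$ be a primal representative of such a pair $(i,j)=(i_k,j_l)$, and put $x=\pi(z)$. By \eqref{eq:images}, $x$ vanishes on the columns after $k$. Since $Z_{\le i}=Z_{\le i-1}+\F z$, we have $x[k]\ne0$. Every $\phi\in Z^{\ge j+1}$ satisfies $\phi\chi=0$, so by \eqref{eq:link} and \eqref{eq:images} the vector $B_Lx$ vanishes on the rows $l'$ with $t_{l'}>t_l$. Thus $x$ is a column witness, and $|x|\ge m$.

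It follows that $z$ has a nonzero part in at least $m$ tori. Each of these parts is a nonzero cycle, so by Lemma \ref{lem:form} it contains an edge of $\rho$. Hence $|z_\rho|\ge m$.

Now let $\phi=yD$ be a dual representative. Then $Z^{\ge j}=Z^{\ge j+1}+\F\phi$, and $\langle z',\phi\rangle=yz'=0$ for all $z'\in Z_{\le i-1}$. As before, $\pi^*(\phi)$ is a row witness. So $\phi$ is a sum of at least $m$ nonzero cocycles with disjoint supports, and each contains a square of $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\delta_L\to0$ be the failure probability in Theorem \ref{thm:band}. By averaging, there is a value of $B_L$ for which the failure probability over the labels alone is at most $\delta_L$. Let $g_N$ be the image built from it.

Suppose first that the noise has an atomless law on $(-\frac12,\frac12)$. The gate values then put the rows and the columns in independent uniformly random orders, exactly as the labels do. By Proposition \ref{prop:transfer}, with probability at least $1-\delta_L$ the matrix $D$ has at least $wL^3/5$ pairs that are $\gamma_0L^3$-dense. Their bars have length $t_l-s_k>1$. Since $L^3\ge n/(2\lambda)^3$ for $N\ge\lambda$, this gives the claim with a constant $\gamma$ depending only on $p$.

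For Gaussian noise, each voxel has $\Prob(|\xi|\ge\frac12)\le2e^{-1/(8\sigma^2)}\le2n^{-2}$. So $|\xi|<\frac12$ everywhere with probability at least $1-2/n$. Conditioned on this event, the noise is of the first kind. We may take $\varepsilon_N=\delta_L+2/n$ for $N\ge\lambda$, and $\varepsilon_N=1$ otherwise.
\end{proof}

\begin{remark}
The image needs no large-scale planning. It is a periodic fabric of loops, with one of $p$ windings at each contact. By Markov's inequality, all but a fraction $\sqrt{\delta_L}$ of the choices of windings satisfy Theorem \ref{thm:main}, with $\sqrt{\delta_L}$ in place of $\delta_L$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The small U-match decompositions seen in practice cannot be explained by grid geometry and small noise alone. In dimension three there are textures for which a linear number of prominent bars have only representatives of linear size. For these, no choice of basis reduces the order of explicit storage, and neither duality nor restriction to the pivot block reduces the order of the elimination cost. A positive theory will have to use further properties of the data, or formats that do not list the entries of a basis.

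Several questions remain open. We do not know the growth rate of the smallest decomposition for white noise or for stationary Gaussian fields on $\Z^3$. Our proof does not cover Gaussian noise of fixed variance, which damages a positive fraction of the loops. It does not cover rational coefficients, because it counts vectors over a finite field. It would also be useful to know how much time can be saved on these images by reductions that add unfinished columns, such as those of \cite{sparse}.

\appendix

\section{Contour estimates}\label{sec:appendix}

\subsection{Proof of Lemma \ref{lem:contours}}

Every axis-parallel line that meets $A$ contains at least two edges of $\partial A$. So each coordinate projection of $A$ has at most $m/2$ points, and the smallest has at most $m/6$. The Loomis--Whitney inequality gives $|A|\le m^{3/2}$. If $A\subseteq\Lambda_r$, then $|A|\le(2r+1)m/6\le rm$.

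For connectivity we use the argument of Tim\'ar \cite{timar}. The cycles of $G$ are generated modulo $2$ by triangles and unit squares. Split the $G$-edges leaving $A$ into two nonempty classes, in any way. Since $A$ and its complement are connected, some cycle uses exactly one edge of each class. So some generator uses an odd number of edges of the first class. It leaves and enters $A$ equally often, so it also uses an edge of the second class. Hence the $G$-edges leaving $A$ are connected by steps of bounded length. Each is within distance $1$ of $I(A)$, and each site of $I(A)$ lies on one. So $I(A)$ is connected by steps of length at most $C$.

Since $|I(A)|\le m$, the set $I(A)$ has diameter at most $Cm$. Its bounding box contains $A$, and hence $0$, so $A\subseteq\Lambda_{Cm}$. Traversing a spanning tree shows that there are at most $(Cm)^3C^m\le C^m$ choices of $I(A)$, after enlarging $C$. Each allows at most $2^{6m}$ choices of $\partial A$, and $\partial A$ determines $A$. \qed

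\subsection{Proof of Lemma \ref{lem:fluct}}

We first prove a bound on increments, as in \cite{DZ}, and then apply the coarse-graining of \cite{chalker,FFS}.

\subsubsection*{Increments}

We claim that for distinct finite sets $A,A'$ and $t>0$,
\begin{equation}\label{eq:incr}
\Prob\bigl(|\Delta(A)-\Delta(A')|>t\bigr)\le6\exp\Bigl(-\frac{ct^2}{w\,|A\oplus A'|}\Bigr).
\end{equation}
The counting terms of $\Delta(A)-\Delta(A')$ form a sum of $2w|A\oplus A'|$ independent centered variables bounded by $1$. Hoeffding's inequality applies to them. It remains to treat $h^A-h^{A'}$.

Divide the random data into independent packets. A site $u$ carries its labels and the block $B_{uu}$. A nearest-neighbor edge $uv$ carries the blocks $B_{uv}$ and $B_{vu}$. Transposition acts on each packet separately and preserves its law. The transpositions at $A$ and at $A'$ act identically on all but at most $7|A\oplus A'|$ packets. Condition on the packets where they agree. Then $h^A$ and $h^{A'}$ have the same conditional law, and so the same conditional mean.

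After either transposition, the remaining packets consist of at most $Cw|A\oplus A'|$ independent items, each a label or a single row of a block. Changing one item inserts, deletes or alters one row or column. This changes the dimension of the kernel by at most $1$. The bounded differences inequality \cite{mcdiarmid} says that such a function of $q$ independent items deviates from its mean by more than $t$ with probability at most $2e^{-2t^2/q}$. Applying it to $h^A$ and to $h^{A'}$ proves \eqref{eq:incr}.

\subsubsection*{Coarse-graining}

Let $Q$ be a box whose sides have at most $2s$ sites, and let $\partial_QA$ be the set of edges of $\partial A$ inside $Q$. Join each site of $Q\cap A$ to each site of $Q\setminus A$ by changing the coordinates one at a time. Each path uses an edge of $\partial_QA$, and each edge is used by at most $2s|Q|$ paths. Therefore
\begin{equation}\label{eq:poincare}
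\min\bigl(|Q\cap A|,\,|Q\setminus A|\bigr)\le4s\,|\partial_QA| .
\end{equation}

Let $A$ be a contour with $|\partial A|=m$. For $s=1,2,4,\dots$, tile $\Z^3$ by cubes of side $s$, and let $A_s$ be the union of the cubes more than half of whose sites lie in $A$. Thus $A_1=A$. Applying \eqref{eq:poincare} to each cube gives $|A\oplus A_s|\le4sm$, so
\begin{equation}\label{eq:symdiff}
|A_s\oplus A_{2s}|\le12sm .
\end{equation}
A \emph{face} of $A_s$ is a face shared by a cube in $A_s$ and a cube outside it. By \eqref{eq:poincare}, the union of these two cubes contains at least $s^2/8$ edges of $\partial A$. So $A_s$ has at most $Cm/s^2$ faces. In particular, it is empty for $s>C\sqrt m$.

We count the possible sets $A_s$ for $s\le C\sqrt m$. Each face lies within distance $Cs$ of $I(A)$. By Lemma \ref{lem:contours}, there is a walk of length at most $Cm$ that starts at $0$ and visits all of $I(A)$. So the centers of the faces can be listed, with repetitions, as a sequence of $q=\lceil Cm/s^2\rceil$ points of $(\frac12\Z)^3$ whose successive displacements, starting from $0$, have total length at most $Cm$. This sequence determines $A_s$. The number of such sequences is at most
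\begin{equation}\label{eq:entropy}
2^{3q}\binom{Cm+3q}{3q}\le\exp\bigl(Cms^{-2}\ln(2s)\bigr)\le\exp\bigl(Cms^{-3/2}\bigr).
\end{equation}

\subsubsection*{Chaining}

Since $\Delta(\emptyset)=0$, we have $\Delta(A)=\sum_s\bigl(\Delta(A_s)-\Delta(A_{2s})\bigr)$, where $s$ runs over the powers of two up to $C\sqrt m$. Also $\sum_ss^{-1/4}<7$. So if $\Delta(A)>\theta wm$, then for some $s$
\[
\Delta(A_s)-\Delta(A_{2s})>\tfrac17\,\theta wm\,s^{-1/4}.
\]
By \eqref{eq:incr} and \eqref{eq:symdiff}, a given pair $(A_s,A_{2s})$ satisfies this with probability at most $6\exp(-cwms^{-3/2})$. By \eqref{eq:entropy}, there are at most $\exp(Cms^{-3/2})$ pairs. For large $w$, the total probability is therefore at most
\[
\sum_s6\exp\bigl(-cwms^{-3/2}\bigr)\le\exp\bigl(-cwm^{1/4}\bigr),
\]
with a smaller $c$ on the right. The last step uses that the numbers $ms^{-3/2}$ form a geometric sequence whose least term is at least $cm^{1/4}$. \qed

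\end{document}
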